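# Nearly Tight Sim-to-Real Gaps for Domain Randomization in Communicating MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study domain randomization, which trains one history-dependent policy to maximize its average return over a class of simulators and deploys it in an unknown member of the class. For $M$ Markov decision processes (MDPs) with diameter $D$ and horizon $T$, the best known bounds on the resulting sim-to-real gap are $\tilde O(D\sqrt{M^3T})$ and $\Omega(\sqrt{DMT})$. We show that the worst-case gap is $\tilde\Theta(\min\{T,\sqrt{DMT}+DM^2\})$. Domain randomization is therefore nearly minimax optimal once $T\ge DM^3$, and can lose a factor of about $\sqrt M$ at shorter horizons. For $\delta$-separated classes, we improve the known bound $\tilde O(DM^3/\delta^4)$ to $\tilde O(DM^2/\delta^2)$, which is tight for long horizons. For linear mixture classes, we show that the leading term of the gap on a region of training probability $g$ scales as $1/\sqrt g$ instead of $1/g$.

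## 1 INTRODUCTION

Reinforcement learning agents are often trained in a simulator whose physical parameters are uncertain. *Domain randomization* (Tobin et al., 2017; Peng et al., 2018) redraws these parameters in every training episode and optimizes the average return of a policy with memory. The ideal outcome of this procedure is the Bayes-optimal policy for the training distribution. The policy is then used in a single environment, and its loss there against the optimal policy is called the *sim-to-real gap*.

Chen et al. (2022) formalized this problem for communicating MDPs. For the uniform distribution on $M$ simulators, they proved that domain randomization has gap $\tilde O(D\sqrt{M^3T})$, and that every policy has worst-case gap $\Omega(\sqrt{DMT})$. The two bounds differ by a factor of $M\sqrt D$.

The factor $M$ comes from bounding the gap in one simulator by the sum of the gaps in all of them. It cannot be removed by designing a better algorithm, because the policy is fixed by its training objective. That objective allows the policy to sacrifice one simulator for the benefit of the others. How large this sacrifice can be has remained open.

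**Main contribution.** We determine the worst-case gap up to logarithmic factors:
$$\tilde\Theta\big(\min\{T,\ \sqrt{DMT}+DM^2\}\big).$$
Whenever the previous upper bound is smaller than $T$, ours improves it by the full factor $M\sqrt D$. The term $DM^2$ is specific to domain randomization, since other policies avoid it. We also improve the other two upper bounds of Chen et al. (2022): the one for separated classes and, in the linear mixture case, the one for infinite classes. All our upper bounds allow training to be only approximately optimal.

**Technical novelty.** Our starting point is the total variance lemma of Wu, Zhou and Gu (2022). It uses the Bellman equation to show that a bias function of span $D$ has variance $O(D)$ per step on average, rather than $O(D^2)$. We prove an exponential form of this lemma and use it to test a single simulator to accuracy $\epsilon$ in $\tilde O(D/\epsilon^2)$ steps.

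At any history, the trained policy could pause, run this test, and resume if the test fails. Since such a detour cannot improve the training objective, the remaining regret must be small on the simulators that would pass the test. We turn this conditional statement into an exponential tail bound, which can be transferred to one simulator at logarithmic cost.

**Notation.** We write $a\lesssim b$ if $a$ is at most an absolute constant times $b$. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ suppress logarithmic factors. We put $x^\pm=\max\{\pm x,0\}$ and $\nu[f]=\int f\,d\nu$. Throughout, $T\ge2$ and $L=\lceil\log_2T\rceil+1$, so that $2e^{-L}\le2^{1-L}\le1/T$.

## 2 RELATED WORK

**Theory of domain randomization.** Besides the bounds above, Chen et al. (2022) proved a gap of $\tilde O(DM^3/\delta^4)$ for $\delta$-separated classes and noted that the dependence on $M$ and $\delta$ may not be tight. For a $d$-dimensional linear mixture class, their bound is $\tilde O(dD\sqrt T/g)$ plus a smoothness term, where $g$ is the training probability of a neighborhood of the real environment.

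Mutti and Tamar (2024) studied the regret of purpose-built test-time algorithms on separated classes. Fujinami et al. (2025) analyzed domain randomization for linear quadratic control. Fickinger et al. (2025) proved consistency when the training distribution is fitted to offline data. We know of no earlier improvement of the $\sqrt{M^3T}$ rate for the trained policy.

**Bayesian policies in a fixed environment.** Dividing a Bayesian regret bound by a prior probability is a standard conversion (Osband et al., 2013). Liu and Li (2016) used martingale properties of the posterior to show that Thompson sampling has regret of order $\sqrt{T/g}$ in a special class of bandits, where $g$ is the prior mass of the truth. Lattimore (2015) characterized how regret can be traded between the arms of a bandit. Fudenberg and He (2026) proved uniformly vanishing regret for patient Bayesian agents by transferring a posterior regret bound to the true parameter. Our proof also makes such a transfer, with sharp dependence on the prior mass in general communicating MDPs.

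**Average-reward MDPs.** Jaksch et al. (2010) introduced diameter-based regret bounds and the two-state hard instance that we adapt. Total variance arguments were developed by Azar et al. (2013) for discounted MDPs and by Fruit et al. (2020) for tabular average-reward MDPs. Wu, Zhou and Gu (2022) extended them to linear mixture MDPs. We also use their algorithm, UCRL2-VTR, in our analysis of infinite classes.

## 3 PRELIMINARIES

A simulator class is a Borel family $\{P_\theta\}_{\theta\in\Theta}$ of transition kernels on finite state and action spaces. All simulators share a reward function $r(s,a)\in[0,1]$ and an initial state $s^\circ$. Each has diameter at most $D\ge1$: any state can be reached from any other in at most $D$ expected steps under a suitable policy. Policies may be randomized and history dependent. We write $r_t=r(s_t,a_t)$.

Let $V_\theta^\pi=\mathbb E_\theta^\pi\sum_{t=1}^Tr_t$, starting from $s^\circ$. The sim-to-real gap is
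$$\operatorname{Gap}_\theta(\pi)=\max_{\pi'}V_\theta^{\pi'}-V_\theta^\pi .$$

**Definition 3.1.** Given a distribution $\nu$ on $\Theta$ and $\eta\ge0$, a policy $\pi$ is an *$\eta$-DR policy* if $\nu[V^\pi]\ge\max_{\pi'}\nu[V^{\pi'}]-\eta$.

The case $\eta=0$ is the domain randomization oracle of Chen et al. (2022).

Each simulator has an optimal average reward $\rho_\theta\in[0,1]$ and a bias function $h_\theta$ of span at most $D$ (Puterman, 1994; Bartlett and Tewari, 2009). The Bellman residual
$$\Delta_\theta(s,a)=\rho_\theta+h_\theta(s)-r(s,a)-[P_\theta h_\theta](s,a)$$
is nonnegative, and it vanishes along a stationary policy $\pi_\theta$.

Put $X_n(\theta)=\sum_{t\le n}(\rho_\theta-r_t)$. We call $\mathbb E_\theta X_n$ the *regret*. For any policy and any integrable stopping time $\tau$,
$$\mathbb E_\theta X_\tau=\mathbb E_\theta\sum_{t\le\tau}\Delta_\theta(s_t,a_t)+\mathbb E_\theta h_\theta(s_{\tau+1})-h_\theta(s_1).\tag{1}$$
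Hence, for integrable stopping times $\sigma\le\tau$,
$$\mathbb E_\theta X_\sigma\le\mathbb E_\theta X_\tau+D,\qquad \operatorname{Gap}_\theta(\pi)\le\mathbb E^\pi_\theta X_T+D.\tag{2}$$

**Definition 3.2.** The class is *$(R,N)$-learnable* if the following hold.

- For every $n\le T$, some policy (the *learner*) has $n$-step regret at most $R(n)$, from every state and in every simulator.
- For every state $s$, some policy (the *navigator*) reaches $s$ in at most $N$ expected steps, from every state and in every simulator.

We require that $N\ge D$, that $R(n)\ge\sqrt{Dn}$, that $R(n)$ is nondecreasing, and that $R(n)/n$ is nonincreasing.

**Special classes.** A class is *$\delta$-separated* if every two of its kernels are at $\ell_1$ distance at least $\delta$ at some state-action pair.

It is a *linear mixture class* of dimension $d$ if $P_\theta(s'|s,a)=\langle\phi(s'|s,a),\theta\rangle$ for a common feature map $\phi$ with values in $\mathbb R^d$. Here $\|\theta\|_2$ is bounded, and $\|\sum_{s'}\phi(s'|s,a)F(s')\|_2\le1$ for every $[0,1]$-valued $F$. The bound on $\|\theta\|_2$ enters only through logarithms.

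**Lemma 3.3.** A class of $M$ simulators is learnable with $R(n)=4\sqrt{DMLn}$ and $N=6DM$. A linear mixture class is learnable with
$$R(n)=\tilde O\big((d\sqrt D+D\sqrt d)\sqrt n+d^{5/2}D^{3/2}\big),\qquad N=\tilde O\big(dD^2+d^{5/2}D^{3/2}\big).$$

The proof is in Appendix D.4.

## 4 ALGORITHMS

We now describe the policies against which an $\eta$-DR policy $\pi$ is compared. They are used only in the analysis. Let $\mathcal H_t=(s_1,a_1,\dots,a_t,s_{t+1})$ be the history after $t$ steps.

### 4.1 Probes

**Definition 4.1.** A *probe* is a policy that starts at $s^\circ$, stops within a bounded number of steps, and declares "pass" or "fail". Let $p_\theta$ be its probability of passing in simulator $\theta$.

The probe has *level* $\ell$ if $p_\theta\le1/T$ whenever $\rho_\theta<\ell$. It has *cost* $c$, a bounded nonnegative measurable function, if its regret in simulator $\theta$ is at most $c_\theta$.

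We use two probes, each with a length $n$ and a tolerance $\epsilon>0$.

- **OPTION 1 (testing a simulator $\theta^*$).** Run $\pi_{\theta^*}$. Stop and fail at the first $j\le n$ with $\sum_{t\le j}(\rho_{\theta^*}-\epsilon-r_t)\ge\epsilon n$. Pass if there is no such $j$.
- **OPTION 2 (testing a reward level $y$).** Run the $n$-step learner. Pass if and only if $\sum_{t\le n}r_t\ge n(y-\epsilon)$.

### 4.2 The detour

**Algorithm 1 (detour from $\pi$ at history $\mathcal H_t$).**

1. Navigate to $s^\circ$ and run the probe.
2. If it passes, run the learner for $T-t$ steps.
3. If it fails, navigate back to $s_{t+1}$. Discard everything observed since $\mathcal H_t$, and continue $\pi$ from $\mathcal H_t$ for $T-t$ steps.

The first $T-t$ steps of Algorithm 1 form a valid continuation of $\mathcal H_t$. The detour is cheap for simulators that fail the probe, because they return to $\pi$ and do not pay the learner's regret $R(T)$. Starting the probe at $s^\circ$ makes $p_\theta$ independent of the time at which the detour is taken.

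## 5 MAIN RESULTS

Our first theorem uses OPTION 1 and bounds the gap in an individual simulator.

**Theorem 5.1.** Let the class be $(R,N)$-learnable and let $\pi$ be an $\eta$-DR policy. If $g=\nu(\{\theta^*\})>0$, then
$$\operatorname{Gap}_{\theta^*}(\pi)\lesssim L^4\Big(R(T)+\sqrt{\frac{DT}{g}}+\frac{N+\eta}{g}\Big).$$

The reduction of Chen et al. (2022) gives a bound of order $R(T)/g$. In Theorem 5.1, the term $R(T)$ is not multiplied by any power of $1/g$. Lemma 3.3 yields the following consequence.

**Corollary 5.2.** For the uniform distribution on $M$ simulators, every $\eta$-DR policy satisfies
$$\max_\theta\operatorname{Gap}_\theta(\pi)=\tilde O\big(\sqrt{DMT}+DM^2+M\eta\big).$$

The next theorem uses OPTION 2 and does not require $\nu$ to have atoms.

**Theorem 5.3.** Let the class be $(R,N)$-learnable and let $\pi$ be an $\eta$-DR policy. For every measurable set $B$ with $g=\nu(B)>0$,
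$$\frac1g\int_B\operatorname{Gap}_\theta(\pi)\,d\nu(\theta)\lesssim L^5\,\frac{R(\lceil gT\rceil)+N+\eta}{g}.$$
For a linear mixture class, the right-hand side is
$$\tilde O\Big((d\sqrt D+D\sqrt d)\sqrt{\frac Tg}+\frac{dD^2+d^{5/2}D^{3/2}+\eta}{g}\Big).$$

**Comparison with Chen et al. (2022).** When $d\ge D$, our leading term is $d\sqrt{DT/g}$, whereas theirs is $dD\sqrt T/g$. If the gap varies by at most $\omega$ over $B$, adding $\omega$ gives a bound at every point of $B$. This plays the role of their smoothness term.

For separated classes their reduction is already sharp, and it suffices to improve the learner.

**Proposition 5.4.** For the uniform distribution on a $\delta$-separated class of $M$ simulators, every $\eta$-DR policy satisfies
$$\max_\theta\operatorname{Gap}_\theta(\pi)\lesssim DM^2\log(MT)/\delta^2+M\eta .$$

The following lower bounds hold however ties between optimal policies are broken.

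**Theorem 5.5.** There is an absolute constant $k_0$ with the following property. Let $k\ge k_0$ and $D\ge12$. In each case below, there is a class $\{0,1,\dots,k\}$ with diameter at most $D$ on which every $0$-DR policy $\pi$ satisfies the stated bound.

**(a)** If $g\in(0,1)$, $T\ge Dk/g$, and $\nu(\{i\})=g/k$ for $i\ge1$, then
$$\frac1k\sum_{i=1}^k\operatorname{Gap}_i(\pi)\gtrsim\sqrt{DkT/g}.$$

**(b)** If $\nu$ is uniform and $T\ge16$, then $\operatorname{Gap}_0(\pi)\gtrsim\min\{T,Dk^2\}$.

**(c)** If $\nu$ is uniform, $0<\delta\le1/2$, and $T\ge Dk^3/\delta^4$, then the class can be taken $\delta$-separated with $\operatorname{Gap}_0(\pi)\gtrsim Dk^2/\delta^2$.

Put $M=k+1$. Use (a) with $g=k/M$ when $T\ge DM^3$, and use (b) otherwise. Together with Corollary 5.2 and the trivial bound $T$, this shows that the worst-case gap of uniform domain randomization is
$$\tilde\Theta\big(\min\{T,\sqrt{DMT}+DM^2\}\big).$$
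Part (a) also shows that the square-root dependence on prior mass in Theorems 5.1 and 5.3 cannot be improved.

**Remark 5.6.** The learner of Lemma 3.3 has gap $\tilde O(\sqrt{DMT})$ at every horizon. At $T=DM^2$, domain randomization can therefore be worse than this learner by a factor $\tilde\Omega(\sqrt M)$. In the instance for (b), the best action of one simulator leads each of the others into a trap that takes about $DM$ steps to leave. The trained policy declines to try that action until the last few steps.

## 6 CONCLUSION AND FUTURE WORK

We determined the worst-case sim-to-real gap of domain randomization on finite classes up to logarithmic factors. For long horizons, optimizing the average return already attains the nearly minimax rate in every simulator. We have not optimized the logarithmic factors. The sharp dependence on $d$ and $D$ for linear mixture classes remains open.

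## A Proof of Theorem 5.1

The first lemma is the exponential form of the total variance lemma.

**Lemma A.1.** Fix a simulator $\theta$, a policy, a starting state and $\epsilon>0$. Each of the variables
$$U_1=\sup_{n\ge0}\sum_{t\le n}(r_t-\rho_\theta-\epsilon),\qquad U_2=\sup_{n\ge0}\sum_{t\le n}\big(\rho_\theta-r_t-\Delta_\theta(s_t,a_t)-\epsilon\big)$$
satisfies $\mathbb P_\theta(U_i\ge b)\le2e^{-\epsilon b/D}$ for all $b>0$. Moreover,
$$\mathbb E_\theta X_n^-\le3\sqrt{Dn},\qquad \mathbb E_\theta\max_{0\le j\le n}(X_j-\epsilon j)\le\mathbb E_\theta X_n+D+\frac{2D}\epsilon.\tag{3}$$

*Proof.* See Appendix D.1.

Let $\mathbb P$ and $\mathbb E$, without subscripts, refer to the experiment that draws $\theta\sim\nu$ and runs $\pi$. We use three quantities determined by $\mathcal H_t$.

- $\nu_t$ is the posterior distribution of $\theta$.
- $G_t(\theta)$ is the regret in simulator $\theta$ of the continuation of $\pi$ over steps $t+1,\dots,T$.
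- $\eta_t\ge0$ is the best posterior expected reward over these steps, minus that of $\pi$.

The best posterior value at time $t$ is at least the conditional expectation of $r_{t+1}$ plus the best value at time $t+1$. For the value of $\pi$, the same relation holds with equality. Hence $(\eta_t)$ is a supermartingale, and $\eta_0\le\eta$.

For a probe with level $\ell$ and cost $c$, define
$$q_\theta=p_\theta\mathbf 1\{\rho_\theta\ge\ell\},\qquad W_t=\nu_t[c]+\eta_t+5N.$$
Then $(W_t)$ is a nonnegative supermartingale under $\mathbb P$.

**Lemma A.2.** At every history of positive probability, $\nu_t[qG_t]\le R(T)\,\nu_t[q]+W_t$.

*Proof.* See Appendix D.2.

**Lemma A.3.** Fix $m<T$, $\epsilon>0$, a probe with level $\ell$, and a measurable set $C$ on which $q_\theta\ge1/2$. The probe and the set may depend on $\mathcal H_m$. Let
$$Z=\max_{m\le j\le T}\sum_{t=m+1}^j(\ell-\epsilon-r_t).$$
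Then
$$\mathbb E[\mathbf 1_C(\theta)Z\mid\mathcal H_m]\lesssim L\,\nu_m(C)\big(R(T)+D/\epsilon\big)+L^2W_m .$$

*Proof.* See Appendix D.3.

**Proof of Theorem 5.1.** Write $\rho^*=\rho_{\theta^*}$ and $u_\theta=(\rho_\theta-\rho^*)^+$. Split steps $2,\dots,T$ into at most $L$ epochs $(m,m']$, where $m=1,2,4,\dots$ and $m'=\min\{2m,T\}$. Fix an epoch and use OPTION 1 with
$$n=\lceil gm\rceil,\qquad\epsilon=\sqrt{DL/n},\qquad\ell=\rho^*-4\epsilon .$$

*Properties of the probe.* In simulator $\theta^*$ all residuals vanish during the probe. Failure thus implies $U_2\ge\epsilon n$, which has probability at most $2e^{-L}\le1/2$. So $q_{\theta^*}\ge1/2$.

Passing implies $\sum_{t\le n}r_t>n(\rho^*-2\epsilon)$. If $\rho_\theta<\ell$, this forces $U_1\ge\epsilon n$, which has probability at most $1/T$. So the probe has level $\ell$.

At the stopping time $\tau\le n$ of the probe,
$$X_\tau(\theta)=\tau(\rho_\theta-\rho^*)+\tau\epsilon+\sum_{t\le\tau}(\rho^*-\epsilon-r_t)\le nu_\theta+2\epsilon n+1.$$
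We take the right-hand side as the cost $c_\theta$.

*Controlling the cost.* The term $nu_\theta$ is the loss of better simulators during the probe. To control it, consider the following event for the trajectory of $\pi$, which is determined by $\mathcal H_m$:
$$\mathcal E=\Big\{\sum_{t\le m}(r_t-\rho^*)\le2\sqrt{DLm}\Big\}.$$
Lemma A.1 with tolerance $\sqrt{DL/m}$ gives $\mathbb P_{\theta^*}(\mathcal E^c)\le1/T$. On $\mathcal E$, every $\theta$ satisfies
$$mu_\theta\le X_m(\theta)^++2\sqrt{DLm}.$$

Comparing $\pi$ with the learner gives $\mathbb EX_T\le R(T)+\eta$. By (2) and (3), $\mathbb EX_m^+\le R(T)+\eta+D+3\sqrt{Dm}$. Therefore
$$m\,\mathbb E\big[\mathbf 1_{\mathcal E}\nu_m[u]\big]=m\,\mathbb E[\mathbf 1_{\mathcal E}u_\theta]\le R(T)+\eta+D+5\sqrt{DLm}.$$
Now use $n\le gm+1$, $u_\theta\le1$, $\epsilon n=\sqrt{DLn}$ and $\mathbb E\eta_m\le\eta$. We obtain
$$\mathbb E[\mathbf 1_{\mathcal E}W_m]\lesssim\sqrt L\,\big(gR(T)+\sqrt{gDT}+N+\eta\big).\tag{4}$$

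*Regret in the epoch.* Apply Lemma A.3 with $C=\{\theta^*\}$, multiply by $\mathbf 1_{\mathcal E}$, and take expectations. Since $\mathbb E\nu_m(C)=g$,
$$g\,\mathbb E_{\theta^*}[\mathbf 1_{\mathcal E}Z]\lesssim Lg\big(R(T)+D/\epsilon\big)+L^2\,\mathbb E[\mathbf 1_{\mathcal E}W_m].$$
Also $\mathbb E_{\theta^*}[\mathbf 1_{\mathcal E^c}Z]\le1$, because $Z\le T$. Finally,
$$X_{m'}(\theta^*)-X_m(\theta^*)\le5\epsilon m+Z,\qquad \epsilon m\le\sqrt{DLT/g},\qquad D/\epsilon\le\sqrt{DT}.$$
Combining these facts with (4), the regret in the epoch is
$$\lesssim L^{5/2}\Big(R(T)+\sqrt{DT/g}+(N+\eta)/g\Big).$$
Sum over the epochs, add $1$ for the first step, and apply (2). ∎

## B Proof of Theorem 5.3

Use OPTION 2 with
$$n=\lceil gT\rceil,\qquad\epsilon=8\sqrt L\,R(n)/n.$$

*Properties of the probe.* Its cost is $R(n)$. By (3), the learner satisfies $\mathbb E_\theta X_n^+\le4R(n)$. If $\rho_\theta\ge y$, failure implies $X_n>\epsilon n\ge8R(n)$, so $p_\theta\ge1/2$ by Markov's inequality.

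If $\rho_\theta<y-3\epsilon$, passing implies $U_1\ge\epsilon n$. This has probability at most $1/T$, because $\epsilon^2n/D\ge L$. Thus the probe has level $y-3\epsilon$, and $q_\theta\ge1/2$ whenever $\rho_\theta\ge y$.

*Grouping the simulators.* The average rewards in $B$ may differ widely, so we group them on a geometric scale. Let
$$\mathcal G=\{0\}\cup\{\pm(1+1/L)^i:0\le i\le L^2\}.$$
Since $(1+1/L)^{L^2}\ge T$, every $x\in[-T,T]$ has a largest grid point $\gamma(x)\le x$. It satisfies $x-\gamma(x)\le1+|x|/L$.

Take the epochs of Appendix A and fix one, $(m,m']$. Given $\mathcal H_m$, define for each $\gamma\in\mathcal G$
$$C_\gamma=\{\theta\in B:\gamma(X_m(\theta))=\gamma\},\qquad y_\gamma=\frac1m\Big(\gamma+\sum_{t\le m}r_t\Big).$$
The sets $C_\gamma$ partition $B$. On $C_\gamma$,
$$0\le m(\rho_\theta-y_\gamma)\le1+|X_m|/L.$$
Let $Z_\gamma$ be the variable of Lemma A.3 for the probe with $y=y_\gamma$. Since $m'-m\le m$, on $C_\gamma$ we have
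$$X_{m'}-X_m\le1+|X_m|/L+4\epsilon T+Z_\gamma.\tag{5}$$

*Summing the bounds.* Apply Lemma A.3 to each of the $2L^2+3$ sets and take expectations:
$$\sum_\gamma\mathbb E[\mathbf 1_{C_\gamma}(\theta)Z_\gamma]\lesssim Lg\big(R(T)+D/\epsilon\big)+L^4\big(R(n)+N+\eta\big).\tag{6}$$
The conditions on $R$ in Definition 3.2 give
$$\sqrt{DT}\le R(T)\le R(n)/g,\qquad D/\epsilon\le R(n),\qquad\epsilon T\le8\sqrt L\,R(n)/g.$$

Let $x_m=\mathbb E[X_m\mid\theta\in B]$. By (3), $\mathbb E[|X_m|\mid\theta\in B]\le x_m+6\sqrt{DT}$. Hence (5) and (6) imply
$$x_{m'}\le(1+1/L)x_m+K,\qquad\text{where }K\lesssim L^4\big(R(n)+N+\eta\big)/g.$$
There are at most $L$ epochs and $x_1\le1$, so $x_T\le e(1+LK)$. The theorem follows from (2) and Lemma 3.3. ∎

## C Proof of Theorem 5.5

### C.1 Construction of the hard classes

All three classes start at a state $x_0$.

**Class (a).** The states are $x_0,x_1$, and the reward is $\mathbf 1\{s=x_1\}$. From $x_1$, every action moves to $x_0$ with probability $1/D$. At $x_0$ there is a safe action, which moves to $x_1$ with probability $(1+\epsilon)/D$. There are also risky actions $1,\dots,k$. Action $i$ moves to $x_1$ with probability $(1+2\epsilon)/D$ in simulator $i$, and with probability $1/D$ in every other simulator. Otherwise the state is unchanged.

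We record three facts, valid for $D\ge4$ and $\epsilon\le1/2$.

- If the best transition probability from $x_0$ is $(1+\alpha)/D$, then $\rho=(1+\alpha)/(2+\alpha)$, $h(x_0)=0$ and $h(x_1)=D/(2+\alpha)$. An action with probability $(1+\alpha')/D$ has residual $(\alpha-\alpha')/(2+\alpha)$. So every suboptimal action has residual at least $\epsilon/3$, and the safe action has residual at most $\epsilon/2$.
- Under any policy, $z_t=\mathbb P_\theta(s_t=x_1)$ satisfies $z_{t+1}\le z_t(1-1/D)+2(1-z_t)/D$. Hence $z_t\le2/3$ for all $t$.
- The Bernoulli divergence satisfies $\mathrm{kl}(1/D,(1+2\epsilon)/D)\le8\epsilon^2/D$, by the inequality $\mathrm{kl}(a,b)\le(a-b)^2/(b(1-b))$.

**Class (b).** The states are $x_0$ and a trap, and the actions are $1,\dots,k$. At $x_0$:

- Action 1 is safe. It pays $1/2$ and stays at $x_0$.
- Action 2 is risky and pays $1/2+\epsilon$. It stays at $x_0$ in simulator 0 and enters the trap in all other simulators.
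- Every other action pays $0$ and enters the trap.

The trap pays $0$. Action $i$ leaves it with probability $1/D$ in simulators $0$ and $i$, and never leaves it in the others.

**Class (c).** Modify class (a) so that it has a single risky action. This action has probability $(1+2\epsilon)/D$ in simulator 0 and $1/D$ in the others.

Add two states $y_0,y_1$ with reward $0$. Each returns to $x_0$ with probability $1/D$ and otherwise stays unchanged. Add diagnostic actions $1,\dots,k$ at $x_0$. Diagnostic $i$ moves to $y_1$ with probability $(1+\delta)/2$ in simulator $i$ and $1/2$ in the others, and otherwise moves to $y_0$.

This class is $\delta$-separated. The three facts above still hold, with $h(y_0)=h(y_1)=-\rho D$. Each diagnostic has residual $\rho(D+1)\ge D/2$.

Classes (a) and (b) have diameter at most $D$. Class (c) has diameter at most $2D+2\le3D$. We prove (c) for construction parameter $D\ge4$, and then replace $D$ by $D/3$.

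### C.2 Proof of the lower bounds

**Part (a).** Set $\epsilon=\frac1{60}\sqrt{Dk/(gT)}$, and let $n_i$ count the uses of risky action $i$ at $x_0$.

By (1), all regrets are nonnegative, and always playing safe has $\nu$-average regret at most $g\epsilon T/2+D/2$. Optimality of $\pi$ gives
$$(1-g)\frac\epsilon3\,\mathbb E_0\sum_in_i\le\frac{g\epsilon T+D}2.$$
For $k\ge60$ we have $D/\epsilon\le60gT/k\le gT$. So $\mathbb E_0\sum_in_i\le6gT$ when $g\le1/2$. The same bound is trivial when $g>1/2$.

By the chain rule,
$$\frac1k\sum_i\mathrm{KL}(\mathbb P_0\|\mathbb P_i)\le\frac{6gT}k\cdot\frac{8\epsilon^2}D=\frac1{75}.$$
By Pinsker's and Jensen's inequalities, the average total variation distance between $\mathbb P_0$ and $\mathbb P_i$ is at most $1/12$.

Let $n_\circ$ count the steps spent at $x_0$. Then
$$\frac1k\sum_i\mathbb E_i[n_\circ-n_i]\ge\frac T3-\frac Tk-\frac T{12}\ge\frac T5.$$
Each step counted on the left has residual at least $\epsilon/3$ in simulator $i$, while $\pi_i$ has regret at most $D/2$. The average gap is thus at least $\epsilon T/15-D/2$. Since $\epsilon T\ge Dk/60$, this is $\gtrsim\epsilon T=\frac1{60}\sqrt{DkT/g}$ for large $k$.

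**Part (b).** Set $\epsilon=\min\{1/2,Dk^2/(64T)\}$. Suppose that, with positive probability, $\pi$ first departs from the safe action when $n\ge9$ steps remain. The posterior is then still uniform. We show that playing safe for these $n$ steps would be strictly better.

Simulator 0 gains at most $\epsilon n$ from the departure. Every other simulator enters the trap. Let $J$ be the length of this first visit, and let $j=\min\{n-1,\lfloor Dk/2\rfloor\}\ge8$.

Until an escape occurs, the observations are identical in all simulators $i\ge1$. Each action can cause an escape in only one of them. So the probabilities of escaping within $j$ steps sum to at most $j/D\le k/2$, and
$$\sum_{i\ge1}\mathbb E_iJ\ge jk/2.$$

If there are $v$ visits to the trap, there are at most $v+1$ risky actions and at least $J+v-1$ trapped steps. The total reward is therefore at most $n/2+1-J/2$. Summed over all simulators, the expected gain over playing safe is at most
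$$\epsilon n+k-jk/4\le\epsilon n-jk/8.$$
If $j=n-1$, this is negative for $k\ge16$. Otherwise $j\ge Dk/4$, and it is negative by the choice of $\epsilon$. Both cases contradict the optimality of $\pi$.

Hence $\pi$ plays safe for the first $T-8$ steps, and
$$\operatorname{Gap}_0(\pi)\ge\epsilon(T-8)\ge\min\{T/4,\ Dk^2/128\}.$$

**Part (c).** Set $\kappa=1/20000$, $\Gamma=\kappa Dk^2/\delta^2$ and $\epsilon=\Gamma/T$. Let $n_{\rm r}$ and $n_{\rm d}$ count the risky and diagnostic actions taken at $x_0$. The bias lies in $[-D,D/2]$. Comparing $\pi$ with the safe policy through (1) gives, for large $k$,
$$\sum_{i\ge1}\mathbb E_i\Big[\frac\epsilon3n_{\rm r}+\frac D2n_{\rm d}\Big]\le\frac\Gamma2+\frac32(k+1)D\le\Gamma.$$

Impose the budgets $n_{\rm r}\le120T/k$ and $n_{\rm d}\le80\kappa k/\delta^2$. By Markov's inequality, the probability that $\pi$ exceeds a budget, averaged over $i\ge1$, is at most $1/20$.

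Let $\tilde\pi$ follow $\pi$ until it requests an action that would exceed a budget. At that point $\tilde\pi$ records the request and plays safe forever. Its laws satisfy
$$\frac1k\sum_{i\ge1}\mathrm{KL}(\tilde{\mathbb P}_0\|\tilde{\mathbb P}_i)\le\frac{120T}k\cdot\frac{8\epsilon^2}D+80\kappa\le960\kappa^2+80\kappa\le\frac1{200}.$$
Here we used $\mathrm{kl}(1/2,(1+\delta)/2)\le\delta^2$ and $T\ge Dk^3/\delta^4$. By Pinsker's inequality, $\pi$ exceeds a budget in simulator 0 with probability at most $1/10$.

In simulator 0, the policy $\tilde\pi$ spends in expectation at most $2T/3$ steps at $x_1$, at most $120T/k$ steps on risky actions, and at most $80\kappa k(D+1)/\delta^2\le T/k$ steps on diagnostic excursions. For large $k$ it therefore plays safe at $x_0$ at least $3T/10$ times in expectation.

The two policies agree with probability at least $9/10$, so the corresponding count for $\pi$ is at least $T/5$. By (1),
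$$\operatorname{Gap}_0(\pi)\ge\Gamma/15-3D/2\gtrsim\Gamma.\qquad∎$$

## D Proof of Supporting Lemmas

### D.1 Proof of Lemma A.1

For $U_1$, take $w=h_\theta-\min h_\theta$ and $x_t=r_t-\rho_\theta$. For $U_2$, take $w=\max h_\theta-h_\theta$ and $x_t=\rho_\theta-r_t-\Delta_\theta(s_t,a_t)$. In both cases,
$$0\le w\le D,\qquad x_t\le1,\qquad[P_\theta w](s_t,a_t)\le w(s_t)-x_t.$$

If $\epsilon>1$, then $U_i=0$. Otherwise let $\lambda=\epsilon/D$. Since $x_t\le1$ and $0\le\lambda w\le\epsilon$, we have $x_t/(1+\lambda w(s_t))\ge x_t-\epsilon$. Consequently,
$$1+\lambda[P_\theta w](s_t,a_t)\le(1+\lambda w(s_t))\Big(1-\frac{\lambda x_t}{1+\lambda w(s_t)}\Big)\le(1+\lambda w(s_t))\,e^{-\lambda(x_t-\epsilon)}.$$
It follows that
$$(1+\lambda w(s_{n+1}))\exp\Big(\lambda\sum_{t\le n}(x_t-\epsilon)\Big)$$
is a nonnegative supermartingale with initial value at most $2$. Ville's inequality gives the tail bound, and integration gives $\mathbb E_\theta U_i\le2D/\epsilon$.

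The first bound in (3) follows from $X_n^-\le\epsilon n+U_1$ with $\epsilon=\sqrt{2D/n}$. The second follows from (1) and
$$\max_{j\le n}(X_j-\epsilon j)\le\sum_{t\le n}\Delta_\theta(s_t,a_t)+U_2.\qquad∎$$

Wu, Zhou and Gu (2022) telescope the square of the centered value function. The argument above telescopes $\log(1+\lambda w)$, whose quadratic term plays the same role.

### D.2 Proof of Lemma A.2

The case $t=T$ is trivial. Otherwise let $R'=\min\{R(T),T\}$ and run Algorithm 1 to completion. Its length is integrable and at least $T-t$.

Each navigation phase has regret at most $N$. By the Markov property, the resumed copy of $\pi$ has regret exactly $G_t(\theta)$. By (2), the regret of the first $T-t$ steps is therefore at most
$$2N+D+c_\theta+p_\theta R'+(1-p_\theta)G_t(\theta).$$
By the definition of $\eta_t$, the posterior mean of this quantity is at least $\nu_t[G_t]-\eta_t$. Rearranging gives
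$$\nu_t[p(G_t-R')]\le\nu_t[c]+\eta_t+2N+D.$$

If $\rho_\theta<\ell$, then $p_\theta\le1/T$ and $G_t(\theta)-R'\ge-2T$. Replacing $p$ by $q$ thus raises the left-hand side by at most $2$. Finally, $2N+D+2\le5N$. ∎

### D.3 Proof of Lemma A.3

We condition on $\mathcal H_m$ throughout and may assume $\nu_m(C)>0$. Then $\ell\le1$, so the summands defining $Z$ are at most $1$, and $0\le Z\le T$.

*A tilted law.* Define $\mathbb Q$ by $d\mathbb Q/d\mathbb P=q_\theta/\nu_m[q]$. Under $\mathbb Q$, the posterior at time $t$ is $q\,\nu_t/\nu_t[q]$, and $\rho_\theta\ge\ell$ almost surely. By (3) and Lemma A.2,
$$\mathbb E_{\mathbb Q}\Big[\max_{t\le j\le T}\sum_{i=t+1}^j(\ell-\epsilon-r_i)\,\Big|\,\mathcal H_t\Big]\le Y_t:=R(T)+D+\frac{2D}\epsilon+\frac{W_t}{\nu_t[q]}.$$
We set $Y_t=\infty$ when $\nu_t[q]=0$.

*An exponential tail.* We iterate Markov's inequality, as in the classical lemma of Khas'minskii. Let $\tau_0=m$. Let $\tau_{i+1}$ be the first $j\in(\tau_i,T]$ with
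$$\sum_{t=\tau_i+1}^j(\ell-\epsilon-r_t)\ge2Y_{\tau_i},$$
or $\infty$ if there is none.

Given the history at a finite $\tau_i$, the time $\tau_{i+1}$ is finite with $\mathbb Q$-probability at most $1/2$. Since $q\ge1/2$ on $C$ and $\nu_m[q]\le1$,
$$\mathbb P(\theta\in C,\ \tau_L<\infty)\le2\,\mathbb Q(\tau_L<\infty)\le2^{1-L}\le1/T.\tag{7}$$

On $\{\tau_L=\infty\}$ there are at most $L$ segments, and each overshoots its threshold by at most $1$. So $Z\le L(2\max_tY_t+1)$ on this event. Put $A=\max_{m\le t\le T}W_t/\nu_t(C)$. Using $\nu_t[q]\ge\nu_t(C)/2$ and $Z\le T$, on the same event we have
$$Z\lesssim L\big(R(T)+D+D/\epsilon\big)+L\min\{T,A\}.\tag{8}$$

*A maximal inequality.* For $x>0$, let $\sigma$ be the first $t\ge m$ with $W_t\ge x\,\nu_t(C)$. Optional stopping gives
$$\mathbb P(\theta\in C,\ A\ge x)=\mathbb E[\nu_\sigma(C)\mathbf 1\{\sigma\le T\}]\le\frac{\mathbb E[W_\sigma\mathbf 1\{\sigma\le T\}]}x\le\frac{W_m}x.$$
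Integrating over $x$ yields
$$\mathbb E[\mathbf 1_C(\theta)\min\{T,A\}]\le1+W_m\ln T.$$
Combine this with (7) and (8), and use $W_m\ge5D\ge5$. ∎

### D.4 Proof of Lemma 3.3

**Finite classes.** We use optimistic elimination, as do Chen et al. (2022), with a threshold supplied by Lemma A.1. Let $\epsilon=\sqrt{DML/n}$ and $b=DL/\epsilon$. Go through the simulators in decreasing order of $\rho_i$. In phase $i$, run $\pi_i$ until the sum of $\rho_i-\epsilon-r_t$ over the phase reaches $b$. If all phases end, act arbitrarily.

The phase of the true simulator $\theta$ ends with probability at most $1/T$. Outside that event, every phase used has $\rho_i\ge\rho_\theta$. Each such phase contributes to $X_n$ at most $b+1$ plus $\epsilon$ times its length. The regret is therefore at most
$$\epsilon n+M(b+1)+1=2\sqrt{DMLn}+M+1.$$
This is at most $4\sqrt{DMLn}$ when $n\ge M$. When $n<M$, the trivial bound $n$ suffices.

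To navigate, cycle through the simulators and follow the fastest route of each for $\lceil2D\rceil\le3D$ steps. By Markov's inequality, each cycle succeeds with probability at least $1/2$. Hence $N=6DM$ suffices.

**Linear mixture classes.** We use the Bernstein-type regret theorem of Wu, Zhou and Gu (2022). For any linear mixture MDP with diameter at most $D$ and any initial state, UCRL2-VTR satisfies
$$X_n=\tilde O\big(D\sqrt{dn}+d\sqrt{Dn}+Dd^{7/4}n^{1/4}\big)$$
with probability at least $1-1/n$. The stated $R$ follows because $Dd^{7/4}n^{1/4}\le d\sqrt{Dn}+d^{5/2}D^{3/2}$.

To navigate to a state $z$, replace the reward by $\mathbf 1\{s=z\}$ and add an action that stays in place. For any fixed original action $a_0$, give the new action the features
$$\mathbf 1\{s'=s\}\sum_{s''}\phi(s''|s,a_0).$$
The result is a linear mixture MDP with dimension $d$, diameter at most $D$, and optimal average reward $1$. The added action can be simulated without taking a real step.

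In this MDP $X_n\ge0$, and $X_n=n$ unless $z$ is visited. For some $n=\tilde O(dD^2+d^{5/2}D^{3/2})$, the regret of UCRL2-VTR is at most $n/2$. It then reaches $z$ within $n$ steps with probability at least $1/2$. Restarting every $n$ steps gives $N\le2n$. ∎

### D.5 Proof of Proposition 5.4

Let $n=\lceil8\ln(2MT)/\delta^2\rceil$. We eliminate one simulator in each round.

Choose two survivors $\theta,\theta'$, a pair $(s,a)$, and a set of next states whose probabilities under the two simulators differ by at least $\delta/2$. An *attempt* follows the fastest route of $\theta$ to $s$ for at most $\lceil2D\rceil$ steps, and plays $a$ on arrival. Make attempts until $n$ samples have been collected or $8n$ attempts have been used.

If fewer than $n$ samples were collected, eliminate $\theta$. Otherwise eliminate the simulator whose probability is farther from the empirical frequency.

In simulator $\theta$, each attempt succeeds with conditional probability at least $1/2$. By Hoeffding's inequality, a round eliminates the true simulator with probability at most
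$$e^{-9n/4}+2e^{-n\delta^2/8}\le\frac2{MT}.$$
All rounds together take at most $32DMn$ steps. Afterwards, follow the stationary optimal policy of the last survivor.

By (1) and (2), this policy has gap $O(DM\log(MT)/\delta^2)$ in every simulator. The average gap of an $\eta$-DR policy is larger by at most $\eta$. Gaps are nonnegative, so each is at most $M$ times the average, as in Lemma 1 of Chen et al. (2022). ∎
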